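# How Much Can Compression Accelerate Online Learning of Conditional Mean Embedding?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for the conditional mean embedding (CME) control their memory by projecting stochastic gradient steps onto a small dictionary. Existing guarantees charge this projection as an error. We show that it can instead improve the convergence exponent, and we bound the improvement. Consider the squared $L_2$ error of the last iterate, with bounded kernels, stable step-sizes and a target of critical source exponent $\beta\in(0,1)$. No choice of compression budgets gives an exponent above $\beta/(1-\beta)$. For every $\beta$, we construct a problem with the Laplace input kernel and noiseless IID samples on which uncompressed learning has exponent $\beta$. The compressed algorithm, tuned to the horizon, stores two samples and has exponent $\min\{1,\beta/(1-\beta)\}$. These rates hold in probability and up to logarithms, so the general limit is sharp for $\beta\le 1/2$. In the same sense, one schedule improves $t^{-1/2}$ to $t^{-3/4}$ on a class of piecewise smooth Lorenz maps. Finally, with noiseless IID samples, deterministic step-sizes and no regularization, a dictionary that only grows cannot beat the exponent $\beta$ in mean square at all times.

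**Keywords:** Online learning, Conditional mean embedding, Compression, Lower bounds, Dynamical systems

## 1. Introduction

The conditional mean embedding (CME) represents a stochastic kernel by a function with values in a reproducing kernel Hilbert space (RKHS); see Song et al. (2009); Park and Muandet (2020). This function can be learned from a stream by stochastic gradient descent (SGD), but the iterate then acquires one term per sample. Anonymous (2024), which we call the *source paper*, limits this growth with a rule in the spirit of Orabona et al. (2009); Koppel et al. (2019). A sample is stored only if projecting the new iterate onto the current dictionary would move it by more than a budget $\varepsilon$.

For step-size $\eta$, regularization $\lambda$ and source exponent $\beta$ as in Li et al. (2022), the resulting bound contains a transient $(1-\lambda\eta)^t$, a bias $\lambda^\beta$, and a term that increases with the budget. It cannot certify a rate faster than $t^{-\beta}$, and it is smallest without compression. Hou et al. (2024) extend this analysis and raise the question of its tightness.

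Work on batch sketching likewise aims to preserve the rate of the unsketched estimator, e.g., Rudi et al. (2015); Meanti et al. (2023); Wang and Wang (2026). Rudi et al. (2015) also observe that subsampling acts as a regularizer. For noiseless uncompressed SGD, Berthier et al. (2020) prove upper and lower bounds governed by regularity, and Varre et al. (2021) give further last-iterate rates. Faster convergence is usually sought by changing the update, for instance by preconditioning as in Ma and Belkin (2017). Projection seems an unlikely accelerator, since it can only lower each eigenvalue of the covariance operator. We know of no earlier result in which it improves the exponent on a noiseless problem.

### 1.1. Our Contributions

All results concern the squared $L_2$ error, bounded kernels and stable step-sizes. Here $\beta\in(0,1)$ is the critical source exponent.

- We prove that no tuning has an exponent above $\beta/(1-\beta)$, whatever the sampling process. With noiseless IID samples, compression shortens the time needed to reach error $\alpha$ by at most a factor $1/\alpha$, up to logarithms (Theorem 4).
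- We give noiseless IID examples on which the algorithm of the source paper attains both limits for every $\beta\le1/2$, in probability and up to logarithms. The step-size and budget are constant during the run and depend on the horizon. For $\beta>1/2$, the exponent rises from $\beta$ to $1$ (Theorem 6).
- We show that the gain must be paid for earlier in the run. With noiseless IID samples, deterministic step-sizes and $\lambda=0$, a mean-square rate $t^{-a}$ at all times forces $a\le\beta$ (Theorem 7).
- For noiseless IID samples from a class of Lorenz maps, with Laplace input and affine output kernels, one schedule achieves $t^{-3/4}$ in probability, up to logarithms. Every uncompressed tuning is limited to $t^{-1/2}$ (Theorem 8).

## 2. RKHS Preliminaries

Let $\kappa_X,\kappa_Y$ be measurable kernels bounded by $1$, with separable RKHSs $\mathcal H_X,\mathcal H_Y$ and feature maps $\phi,\psi$. For $(X,Y)\sim\rho$, the CME is $\mu(x)=\mathbb E[\psi(Y)\mid X=x]$. The problem is *noiseless* if $\psi(Y)=\mu(X)$ almost surely.

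Write $\|\cdot\|_\rho$ for the $L_2(\rho_X)$ norm, and $\|U\|$ for the Hilbert–Schmidt norm of $U:\mathcal H_X\to\mathcal H_Y$. Define
$$
\mathcal E(U)=\|U\phi(\cdot)-\mu\|_\rho^2,\qquad \mathcal A(N)=\min\{\mathcal E(U):\|U\|^2\le N\}.
$$
Thus $\mathcal E$ is the error of the source paper with $\gamma=0$.

Let $(\sigma_i,\chi_i)$ be the eigenpairs of the integral operator of $\kappa_X$, with $\sigma_i>0$. The source condition $\mu\in[H_V]^\beta$ means that $\mu=\sum_i\chi_i\mu_i$ with $\mu_i\in\mathcal H_Y$ and $\sum_i\sigma_i^{-\beta}\|\mu_i\|^2<\infty$. The *critical exponent* $\beta_*$ is the supremum of the $\beta\in(0,1)$ for which this holds, with $\sup\emptyset=0$.

The following relation is classical; see Smale and Zhou (2003). We include a proof in Appendix A.

**Lemma 1** *Let $\beta\in(0,1)$ and $q=\beta/(1-\beta)$. If $\mu\in[H_V]^\beta$, then $\mathcal A(N)=O(N^{-q})$. If $\mathcal A(N)=O(N^{-q})$, then $\beta_*\ge\beta$.*

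Positive constants $c,C$ may depend on the problem, but not on the horizon $t$. The notation $\widetilde O$ also hides powers of logarithms.

## 3. Compressed Online Learning of the CMEs

### 3.1. The Algorithm

For a dictionary $\mathcal D$ of sample pairs, let $P$ and $Q$ be the orthogonal projections onto the spans of its input and output features. Put $\Pi_{\mathcal D}U=QUP$. Starting from $U_0=0$ and $\mathcal D_0=\emptyset$, step $s$ computes
$$
r_s=\psi(y_s)-U_{s-1}\phi(x_s),\qquad \widetilde U_s=(1-\lambda\eta_s)U_{s-1}+\eta_s\,r_s\otimes\phi(x_s).
$$
The pair $(x_s,y_s)$ is admitted to the dictionary if $\|\widetilde U_s-\Pi_{\mathcal D_{s-1}}\widetilde U_s\|>\varepsilon_s$. In either case, $U_s=\Pi_{\mathcal D_s}\widetilde U_s$.

Since $U_{s-1}=QU_{s-1}P$, admission occurs exactly when $\eta_sS>\varepsilon_s$, where the *score* $S$ is given by
$$
S^2=\|(I-Q)\psi(y_s)\|^2\,\|\phi(x_s)\|^2+\|Qr_s\|^2\,\|(I-P)\phi(x_s)\|^2. \tag{1}
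$$

This is Algorithm 1 of the source paper, with the test written as in its equation (16). Its pseudocode tests every sample, whereas its prose keeps the first sample unconditionally. We follow the pseudocode. Our lower bounds hold under both conventions. Our constructions carry over to the other convention if the stream begins with a dummy pair whose features are zero.

**Assumption 1** *The parameters satisfy $\lambda\ge0$, $0\le\eta_s\le1/(1+\lambda)$ and $\varepsilon_s\in[0,\infty]$.*

A *tuning* is any such choice, possibly depending on the horizon and the data. It is *uncompressed* if $\varepsilon_s\equiv0$, in which case $U_s=\widetilde U_s$. Assumption 1 covers all parameters allowed by the main theorem of the source paper when its kernel bound is $K=1$.

### 3.2. Two Estimates

The first estimate is the standard inequality for online gradient descent with a smooth nonnegative loss, as in Srebro et al. (2010). Its proof is in Appendix B.1.

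**Lemma 2** *Suppose that $\Pi_{\mathcal D_s}V=V$, or that the tuning is uncompressed and $V$ is arbitrary. Then*
$$
\begin{aligned}
\|U_s-V\|^2\le{}&(1-\lambda\eta_s)\|U_{s-1}-V\|^2+\eta_s\big(\|\psi(y_s)-V\phi(x_s)\|^2+\lambda\|V\|^2\big)\\
&-\eta_s\big(1-\eta_s(1+\lambda)\big)\|r_s\|^2 .
\end{aligned}
$$

The second describes a noiseless run with $\lambda=0$ between two admissions. It uses the usual bias–variance recursion for least-squares SGD; compare Varre et al. (2021). Its proof is in Appendix B.2.

**Lemma 3** *(Fixed dictionary) Let $x_1,x_2,\ldots$ be IID with law $\rho_X$. Fix orthogonal projections $P,Q$, an operator $W_0=QW_0P$, and $\eta>0$ with $\eta(1+\log t)\le1/4$. Set*
$$
g_s=Q\mu-W_s\phi(\cdot),\qquad W_s=W_{s-1}+\eta\,g_{s-1}(x_s)\otimes P\phi(x_s).
$$
*The following hold for $n\le t$.*

*(a) If $Q=I$ and $\|f\|_\rho^2\ge\sigma\|f\|_{\mathcal H_X}^2$ on the range of $P$, then*
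$$
\mathbb E\,\mathcal E(W_n)\le2\inf_{W=WP}\mathcal E(W)+2e^{-\eta\sigma n}\mathcal E(W_0).
$$

*(b) If $P=I$, $Q=I$ and $W_0=0$, then $\mathbb E\,\mathcal E(W_n)\le4\mathcal E(V)+4\|V\|^2/(\eta(n+1))$ for every $V$.*

*(c) We have $\|\mathbb Eg_n\|_\rho\le\|g_0\|_\rho$. Given $B,\xi>0$, the following holds with probability at least $1-2t\exp\big(-\xi^2/(8B^2\eta(1+\log t))\big)$: every $n\le t$ with $\sup_{s<n,\,x}\|g_s(x)\|\le B$ satisfies $\|g_n-\mathbb Eg_n\|_\rho\le\xi$.*

## 4. Convergence Analysis of Compressed Online Learning

The proofs for this section are in Appendix C.

### 4.1. A Limit on the Speed-up

**Theorem 4** *(a) For every tuning and every data sequence, $\|U_t\|^2\le t$ and $\mathcal E(U_t)\ge\mathcal A(t)$. Suppose that $\beta_*<1$ and that, for each large $t$, some tuning achieves $\mathcal E(U_t)\le Ct^{-b}$ with positive probability. Then $b\le\beta_*/(1-\beta_*)$.*

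*(b) Let the samples be noiseless and IID. If some tuning achieves $\mathcal E(U_t)\le\alpha\le1$ with positive probability, then an uncompressed tuning achieves $\mathbb E\,\mathcal E(U_n)\le8\alpha$ for some $n=\widetilde O(t/\alpha)$.*

### 4.2. Attaining the Limit

We first show that a jump in the target fixes the rate of uncompressed learning.

**Lemma 5** *Let $\kappa_X(x,x')=e^{-|x-x'|}$ on a compact interval with $0$ in its interior. Let the density of $\rho_X$ lie between positive multiples of $|x|^{q-1}$, where $q>0$. Suppose that the problem is noiseless and that $\mu$ is Lipschitz on each side of $0$, with different one-sided limits. Then $\mathcal A(N)\asymp N^{-q}$ for $N\ge1$, and $\beta_*=q/(1+q)$.*

*Moreover, for each $\zeta\in(0,1)$ there is $c_\zeta>0$ with the following property. If every sample has law $\rho$, then every uncompressed tuning has $\mathcal E(U_t)\ge c_\zeta t^{-\beta_*}$ with probability at least $1-\zeta$.*

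By Lemma 3(b), uncompressed SGD attains this rate on IID samples, up to logarithms.

Now fix $\beta\in(0,1)$ and put $q=\beta/(1-\beta)$. On $[-1,1]$, take
$$
\begin{gathered}
\kappa_X(x,x')=e^{-|x-x'|},\qquad \kappa_Y(y,y')=\max\{yy',0\},\\
\mathrm d\rho_X=\tfrac q2|x|^{q-1}\,\mathrm dx,\qquad Y=\operatorname{sign}(X)\,e^{-|X|}.
\end{gathered} \tag{2}
$$
This map has two regions of attraction, separated by $0$. The space $\mathcal H_Y$ has an orthonormal basis $e_+,e_-$ in which $\mu(x)=e^{-|x|}e_{\operatorname{sign}x}$.

**Theorem 6** *(Acceleration by compression) Problem (2) has $\beta_*=\beta$. Let its samples be IID, and let $\zeta\in(0,1)$.*

*(a) Every uncompressed tuning has $\mathcal E(U_t)\ge c_\zeta t^{-\beta}$ with probability at least $1-\zeta$.*

*(b) Take $\lambda=0$, $\eta_s\equiv\eta=(\log t)^{-3}$ and $\varepsilon_s\equiv e^{-h}\eta$. Put $h_0=(\log^2t/t)^{1/q}$. If $h=\max\{h_0,\log^5t/t\}$, then with probability tending to one,*
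$$
|\mathcal D_t|=2\qquad\text{and}\qquad \mathcal E(U_t)=\widetilde O\big(t^{-\min\{1,\,\beta/(1-\beta)\}}\big).
$$
*If instead $h=\max\{h_0,t^{-2/3}\}$, then $\mathbb E\,\mathcal E(U_t)=\widetilde O(t^{-\min\{1,\,2q/3\}})$.*

*(c) Every tuning has $\mathcal E(U_t)\ge c_\zeta t^{-\min\{1,\,\beta/(1-\beta)\}}$ with probability at least $1-\zeta$.*

For uniform inputs, compression thus turns $t^{-1/2}$ into $t^{-1}$ in probability, and into $t^{-2/3}$ in mean square. The mean-square bound beats every uncompressed tuning whenever $\beta>1/3$.

For $\beta\le1/2$, reaching error $\alpha$ takes $\widetilde O(\alpha^{-1/q})$ compressed steps and $\Omega(\alpha^{-1-1/q})$ uncompressed steps. Both parts of Theorem 4 are therefore sharp in this range.

To see the mechanism, note that a transition of width $w$ costs squared norm about $1/w$. Uncompressed SGD first fits the regions away from the jump. It must then sharpen the transition using residuals on a set of mass only $w^q$, which takes time $w^{-1-q}$.

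The budget in (b) instead admits one sample on each side of the jump, at distance $O(h)$, and nothing else. In their span, the two regions can be fitted only by building the steep transition. Every sample then contributes to it, and the time falls to about $1/h$.

This does not conflict with the source paper, whose theorem requires $\lambda>0$ and a step-size at most a constant multiple of $\lambda$.

### 4.3. The Gain Cannot Hold at All Times

The accelerated run makes no progress until it meets a sample near the jump. Some delay is unavoidable, because the algorithm never removes a dictionary element. Let $\nu^2=\mathbb E\|\psi(Y)-\mu(X)\|^2$.

**Theorem 7** *Let the samples be IID, let $\lambda=0$, and let the step-sizes be deterministic. The budgets are arbitrary. Suppose that $a\in[0,1)$, $K\ge1$, and*
$$
\mathbb E\,\mathcal E(U_n)\le Kn^{-a},\qquad \nu^2\sum_{s\le n}\eta_s^2\le Kn^{1-a}\qquad(1\le n\le t).
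$$
*Then $\mathbb E\,\mathcal E(U_t)\ge\mathcal A(C_aKt^{1-a})$, where $C_a$ depends only on $a$. If the hypotheses hold along one infinite run with a fixed $K$, then $a\le\beta_*$.*

The second hypothesis is automatic for noiseless problems. On problem (2), a run whose error is $O(n^{-a})$ throughout ends with error at least $ct^{-q(1-a)}$. At $a=\beta$ this is the uncompressed rate, and at $a=0$ it is the limit of Theorem 4.

The last assertion is an inverse theorem in the spirit of Berthier et al. (2020), now valid for data-dependent dictionaries. Gaps between fixed-horizon and anytime guarantees also arise for step-size schedules; see Kornowski and Shamir (2026).

## 5. Application to Learning Dynamical Systems

Problem (2) is adapted to its kernel, since two well-placed features reproduce the target away from the jump. Acceleration does not require this.

Let $T:[-1,1]\to[-1,1]$ be $C^2$ up to the boundary on each side of a point $x_0\in(-1,1)$. Suppose that, for some $c_0>0$,
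$$
T(x_0^-)=1,\qquad T(x_0^+)=-1,\qquad |T(x)|\le1-c_0|x-x_0|. \tag{3}
$$
Examples include the Lorenz maps $T(x)=bx-\operatorname{sign}x$ with $1<b<2$.

**Theorem 8** *Let $\kappa_X(x,x')=e^{-|x-x'|}$ and $\kappa_Y(y,y')=(1+yy')/2$. Let the samples be IID pairs $(X,T(X))$, where $T$ satisfies (3) and the density of $X$ is bounded above and away from zero.*

*Every uncompressed tuning has $\mathcal E(U_t)\ge c_\zeta t^{-1/2}$ with probability at least $1-\zeta$. In contrast, there is a deterministic tuning, depending only on $t$, such that with probability tending to one,*
$$
|\mathcal D_t|\le t^{1/4}\qquad\text{and}\qquad\mathcal E(U_t)=\widetilde O(t^{-3/4}).
$$

The proof is in Appendix D. The tuning uses no knowledge of $T$, $x_0$ or $\rho_X$.

Both separations persist under Markovian sampling. Consider a stationary chain of pairs with marginal law $\rho$ that is exponentially ergodic in the sense of the source paper. The lower bounds in Theorems 6 and 8 use only the marginal laws.

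For the upper bounds in probability, set $\eta_s=0$ except at multiples of $\tau=\lceil\log^2t\rceil$. The samples that are used lie within total variation distance $Cte^{-c\tau}$ of an IID sequence. Applying the theorems with horizon $\lfloor t/\tau\rfloor$ changes only logarithmic factors.

## 6. Conclusions

Compression can raise the convergence exponent of online CME learning. The largest possible exponent is $\beta/(1-\beta)$ for $\beta\le1/2$, in probability and up to logarithms. Under the hypotheses of Theorem 7, the exponent that holds at all times cannot exceed $\beta$.

Three questions remain open. For $\beta>1/2$, our example is solved exactly, but the best exponent over all problems is only located between $1$ and $\beta/(1-\beta)$. Our mean-square rate matches the lower bound for the example only when $\beta\ge3/5$. Finally, Theorem 7 depends on the dictionary being nested, and we do not know whether the pruning rule of Koppel et al. (2019) can accelerate at all times.

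---

Appendix A relates approximation to the source condition. Appendix B proves the two estimates for SGD. Appendices C and D prove the results of Sections 4 and 5.

## Appendix A. Proof of Lemma 1

A function $\sum_i\chi_iu_i$ has the form $U\phi(\cdot)$ exactly when $\sum_i\|u_i\|^2/\sigma_i<\infty$. This sum is the least possible value of $\|U\|^2$.

If $\mu\in[H_V]^\beta$, keep the terms with $\sigma_i>\tau$. The squared norm is $O(\tau^{\beta-1})$ and the error is $O(\tau^\beta)$. This proves the first claim.

Conversely, $\mathcal A(N)\to0$ implies that $\mu=\sum_i\chi_i\mu_i$. Comparing with a minimizer for $\mathcal A(N)$ gives
$$
\sum_{\sigma_i\le\tau}\|\mu_i\|^2\le2\mathcal A(N)+2\tau N.
$$
At $N=\tau^{\beta-1}$, the right side is $O(\tau^\beta)$. Summing over dyadic $\tau$ shows that $\mu\in[H_V]^{\beta'}$ for every $\beta'<\beta$. ∎

## Appendix B. Proof of Results in Section 3

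### B.1. Proof of Lemma 2

Let $F(U)=\frac12\|\psi(y_s)-U\phi(x_s)\|^2+\frac\lambda2\|U\|^2$. Write $U=U_{s-1}$ and $\eta=\eta_s$, so that $\widetilde U_s=U-\eta\nabla F(U)$. By Cauchy–Schwarz,
$$
\|\nabla F(U)\|^2\le(\|r_s\|+\lambda\|U\|)^2\le2(1+\lambda)F(U).
$$
Strong convexity gives $\langle\nabla F(U),U-V\rangle\ge F(U)-F(V)+\frac\lambda2\|U-V\|^2$. Expanding the square therefore yields
$$
\|\widetilde U_s-V\|^2\le(1-\lambda\eta)\|U-V\|^2+2\eta F(V)-2\eta\big(1-\eta(1+\lambda)\big)F(U).
$$
Finally, $2F(U)\ge\|r_s\|^2$, and an orthogonal projection that fixes $V$ cannot increase the distance to $V$. ∎

### B.2. Proof of Lemma 3

Let $\kappa_P(x,x')=\langle P\phi(x),P\phi(x')\rangle$. Let $L$ be its integral operator, acting also on vector-valued functions, and put $M=I-\eta L$. Then
$$
g_n=M^ng_0+\eta\sum_{s=1}^nM^{n-s}Z_s,\qquad Z_s=Lg_{s-1}-g_{s-1}(x_s)\kappa_P(x_s,\cdot).
$$
The $Z_s$ are martingale differences, and $M$ is a contraction. In particular, $\mathbb Eg_n=M^ng_0$ and $\|\mathbb Eg_n\|_\rho\le\|g_0\|_\rho$.

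Let $C_P=\mathbb E[P\phi(X)\otimes P\phi(X)]$, restricted to the range of $P$. On that range, $L$ acts as $C_P$ and $\|f\|_\rho^2=\langle f,C_Pf\rangle$. Hence
$$
\|M^jf\|_\rho^2\le k_j\|f\|_{\mathcal H_X}^2,\qquad k_j:=\|C_P(I-\eta C_P)^{2j}\|_{\rm op}\le\frac{(1-\eta\sigma)^j}{\eta(j+1)}. \tag{4}
$$
Here $\sigma\in[0,1]$ is any lower bound for $C_P$, and we used $z(1-z)^j\le1/(j+1)$ on $[0,1]$.

Put $E_n=\mathbb E\|g_n\|_\rho^2$. Martingale differences are orthogonal, and a variance is at most a second moment. Thus
$$
E_n\le\|M^ng_0\|_\rho^2+\eta\sum_{j=0}^{n-1}\frac{(1-\eta\sigma)^j}{j+1}E_{n-1-j}. \tag{5}
$$

For (a), put $w_n=\inf_{W=WP}\mathcal E(W)+(1-\eta\sigma)^n\mathcal E(W_0)$. The operator $M$ fixes the component of $g_0$ orthogonal to all functions $WP\phi(\cdot)$. It contracts the other component by $1-\eta\sigma$. Hence $\|M^ng_0\|_\rho^2\le w_n$. Also, $(1-\eta\sigma)^jw_{n-1-j}\le2w_n$. Induction in (5) now gives
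$$
E_n\le w_n+4\eta(1+\log t)w_n\le2w_n.
$$

For (b), take $\sigma=0$ and $w_n=2\mathcal E(V)+2\|V\|^2/(\eta(n+1))$. Splitting $\mu=(\mu-V\phi)+V\phi$ and applying (4) gives $\|M^n\mu\|_\rho^2\le w_n$. Since
$$
\sum_{j=0}^{n-1}\frac1{(j+1)(n-j)}\le\frac{2(1+\log t)}{n+1},
$$
we have $\sum_jw_{n-1-j}/(j+1)\le2(1+\log t)w_n$. The same induction gives $E_n\le2w_n$.

For (c), we use Pinelis (1994, Theorem 3.5). It states that a sum of Hilbert-space martingale differences with norms at most $d_s$ has norm at least $\xi$ with probability at most $2\exp(-\xi^2/(2\sum_sd_s^2))$.

Multiply $Z_s$ by the predictable indicator of $\{\sup_x\|g_{s-1}(x)\|\le B\}$. By (4), we may take $d_s=2B\eta\sqrt{k_{n-s}}$. Then $\sum_sd_s^2\le4B^2\eta(1+\log t)$. A union bound over $n$ completes the proof. ∎

## Appendix C. Proof of Results in Section 4

### C.1. Proof of Theorem 4

Lemma 2 with $V=0$ gives
$$
\|U_t\|^2\le\sum_{s\le t}\eta_s\le t. \tag{6}
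$$
Hence $\mathcal E(U_t)\ge\mathcal A(t)$. The further hypothesis in (a) implies $\mathcal A(N)=O(N^{-b})$. For $b>0$, Lemma 1 then gives $\beta_*\ge b/(1+b)$.

In (b), we have $\mathcal A(t)\le\alpha$. Apply Lemma 3(b) with horizon $n$, step-size $\eta=1/(4+4\log n)$, and a minimizer $V$ for $\mathcal A(t)$. The error is at most $4\alpha+4t/(\eta(n+1))$. This is at most $8\alpha$ for some $n=\widetilde O(t/\alpha)$. ∎

### C.2. Proof of Lemma 5

There is $J>0$ such that $\|\mu(x)-\mu(-x)\|\ge J$ for all small $x>0$. If $\|U\|^2\le N$, then
$$
\|U\phi(x)-U\phi(-x)\|^2\le2N(1-e^{-2x})\le4Nx.
$$
For $0<x<c/N$, the squared errors at $x$ and $-x$ therefore sum to at least $J^2/8$. Integrating gives $\mathcal A(N)\ge cN^{-q}$.

For the upper bound, recall that the Laplace RKHS on an interval is the Sobolev space $H^1$, with an equivalent norm. Replace $\mu$ on $[-w,w]$ by its linear interpolant. The resulting function has squared norm $O(1/w)$ and error $O(w^q)$. Thus $\mathcal A(N)\asymp N^{-q}$, and Lemma 1 identifies $\beta_*$.

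For an uncompressed tuning and any fixed $V$, induction in Lemma 2 gives
$$
\|U_t-V\|^2\le\|V\|^2+\sum_{s\le t}\|\mu(x_s)-V\phi(x_s)\|^2.
$$
Take a minimizer for $\mathcal A(N)$ with $N=t^{1-\beta_*}$. Then
$$
\mathbb E\|U_t\|^2\le4N+2t\mathcal A(N)\le Ct^{1-\beta_*}.
$$
With probability at least $1-\zeta$, it follows that $\mathcal E(U_t)\ge\mathcal A(Ct^{1-\beta_*}/\zeta)\ge c_\zeta t^{-\beta_*}$. ∎

### C.3. Proof of Theorem 6

The value of $\beta_*$ and part (a) follow from Lemma 5.

We prove (b) in five steps. Both choices of $h$ satisfy $h\to0$ and $th^q\ge\log^2t$. Throughout, $t$ is large, and
$$
m=\int_0^1e^{-2x}\,\mathrm d\rho_X(x).
$$
Call an event *negligible* if its probability is at most $Ce^{-c\log^2t}$. The exceptional event in Lemma 3(c) is negligible for fixed $B$ and $\xi$.

After each admission, we start the recursion of Lemma 3 with the current dictionary and the subsequent samples. It agrees with the algorithm until the next admission. Since admission times are stopping times, the lemma applies conditionally on the past.

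**(Step 1) The first admission.** While the dictionary is empty, $U_s=0$ and the score is $e^{-|x|}$. The first sample in $(-h,h)$ is admitted. By symmetry, call it $u\in(0,h)$.

**(Step 2) The second admission.** The one-sample recursion has the form $W_n\phi(x)=\theta_ne^{-|x-u|}e_+$, with $\theta_0=\eta e^{-u}$. Its mean satisfies
$$
\mathbb E\theta_n=(1-\eta m_2)\,\mathbb E\theta_{n-1}+\eta m_1,
$$
where
$$
m_1=\int_0^1e^{-x}e^{-|x-u|}\,\mathrm d\rho_X=m+o(1),\qquad m_2=\int e^{-2|x-u|}\,\mathrm d\rho_X=2m+o(1).
$$
Thus $\mathbb E\theta_n\in[0,0.6]$. Apply Lemma 3(c) with $B=2$ and $\xi=\sqrt m/10$. Outside a negligible event, induction gives $\theta_n\in[-0.1,0.7]$ for all $n\le t$.

We now evaluate (1) for $\theta$ in this range. For $x=u+d$ with $d\ge0$,
$$
S=|e^{-u}-\theta|\,e^{-d}\sqrt{1-e^{-2d}}\le0.55.
$$
For $0<x<u$, we have $S\le2\sqrt{2h}$. Hence no positive sample is admitted.

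For $x<0$,
$$
S^2=e^{-2|x|}+\theta^2e^{-2(|x|+u)}\big(1-e^{-2(|x|+u)}\big).
$$
Since $\theta^2\le1/2$, this gives
$$
e^{-2|x|}\le S^2\le e^{-2|x|}(1+|x|+h)\le e^{-|x|+h}.
$$
Every sample in $(-h,0)$ therefore passes the test $S>e^{-h}$, and no sample below $-3h$ does. The second admitted input is $-v$ for some $v\in(0,3h)$.

Before the second admission, each step has probability at least $h^q/2$ of an admission. Let $G$ be the event that the second admission occurs by time $t/2$ and that $\theta\in[-0.1,0.7]$ until then. This event is determined at the second admission, and its complement is negligible.

We also need the small-ball bound
$$
\mathbb P(G,\ u+v\le z)\le(z/h)^{2q}\qquad(z>0). \tag{7}
$$
It suffices to take $z\le h$. The first admitted input is within $z$ of zero with probability $(z/h)^q$. At each later step, the conditional probability of a sample in $(-z,0)$ is $(z/h)^q$ times that of a sample in $(-h,0)$. The latter event forces an admission. Summing over the possible times of the second admission proves (7).

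**(Step 3) There is no third admission.** Condition on the past at the second admission, on $G$. Now $Q=I$. Let $g_n$ denote the error of the two-sample recursion. The admission changes the predictor uniformly by at most $2\eta$, so
$$
\|g_0\|_\rho^2=m\big((1-\theta)^2+\theta^2+1\big)+o(1)\le2.25\,m.
$$

Both $\mu$ and the predictor are proportional to $e^{-x}$ on $[u,1]$ and to $e^x$ on $[-1,-v]$. Consequently,
$$
g_n(u+d)=e^{-d}g_n(u),\qquad g_n(-v-d)=e^{-d}g_n(-v)\qquad(d\ge0).
$$
In particular,
$$
\|g_n\|_\rho^2\ge(m-o(1))\big(\|g_n(u)\|^2+\|g_n(-v)\|^2\big). \tag{8}
$$

On $[-v,u]$, the predictor is a combination of its endpoint values with weights
$$
\frac{\sinh(x+v)}{\sinh(u+v)}\qquad\text{and}\qquad\frac{\sinh(u-x)}{\sinh(u+v)}.
$$
These weights are nonnegative and sum to at most one. Thus $\|g_n\|_\rho\le1.6\sqrt m$ implies
$$
\|g_n(u)\|,\ \|g_n(-v)\|\le1.7,\qquad \sup_x\|g_n(x)\|\le4. \tag{9}
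$$
Lemma 3(c), with $B=4$ and $\xi=\sqrt m/10$, shows by induction that (9) holds for all $n\le t$, outside a negligible event.

If $d$ is the distance from $x$ to the nearer stored input, then $\|(I-P)\phi(x)\|^2\le1-e^{-2d}$. Outside $[-v,u]$, the score is therefore at most $1.7e^{-d}\sqrt{1-e^{-2d}}\le0.85$. Inside, it is at most $8\sqrt h$. Both bounds are below $e^{-h}$, so the dictionary remains fixed.

**(Step 4) Convergence on the two-sample span.** The interpolant of $\mu$ at $-v$ and $u$ equals $\mu$ outside $[-v,u]$. Its error is $O(h^q)$.

The Gram matrix of the two inputs has smallest eigenvalue $1-e^{-(u+v)}$. A scalar function $f$ in their span therefore satisfies
$$
\|f\|_{\mathcal H_X}^2\le\frac{f(u)^2+f(-v)^2}{1-e^{-(u+v)}}\le\frac C{u+v}\|f\|_\rho^2.
$$
The last inequality follows as in (8). At least $t/2$ steps remain. By Lemma 3(a), the conditional expected error of the two-sample recursion at the final time is at most
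$$
Ch^q+Ce^{-c\eta t(u+v)}. \tag{10}
$$

**(Step 5) The two choices of budget.** For the first choice, (7) gives $u+v\ge h/\sqrt{\log t}$ with probability tending to one. The second term of (10) is then at most $Ce^{-c\log^{3/2}t}$. Markov's inequality gives $\mathcal E(U_t)\le h^q\log t$ with probability tending to one, as required.

For the second choice, integrate (10) using (7). On negligible events, use $\mathcal E(U_t)\le4t$, which follows from (6). We obtain
$$
\mathbb E\,\mathcal E(U_t)\le Ch^q+C(\eta th)^{-2q}=\widetilde O\big(t^{-\min\{1,\,2q/3\}}\big).
$$
This proves (b).

For (c) with $q\le1$, use $\mathcal E(U_t)\ge\mathcal A(t)\ge ct^{-q}$.

For $q>1$, put $w=(\zeta/t)^{1/q}$. By a union bound, no input falls in $(-w,w)$ with probability at least $1-\zeta$. On that interval, the predictor then equals $A\cosh x+B\sinh x$ for some vectors $A,B$.

Put $g=\mu-U_t\phi$ and $D(x)=g(x)-g(-x)$. For $0<x<w/2$,
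$$
D(x)-\frac{D(2x)}{2\cosh x}=\Big(e^{-x}-\frac{e^{-2x}}{2\cosh x}\Big)(e_+-e_-).
$$
Hence $\|D(x)\|^2+\|D(2x)\|^2\ge c$. Integrating against $x^{q-1}\,\mathrm dx$ gives $\mathcal E(U_t)\ge cw^q=c\zeta/t$. ∎

### C.4. Proof of Theorem 7

Fix $n<s\le\min\{2n,t\}$. Since the dictionaries are nested, every later projection fixes $U_n$. We may therefore use $V=U_n$ in Lemma 2 at steps $n+1,\ldots,s$.

Independence of the samples gives, for $i>n$,
$$
\mathbb E\|\psi(y_i)-U_n\phi(x_i)\|^2=\nu^2+\mathbb E\,\mathcal E(U_n),\qquad\mathbb E\|r_i\|^2\ge\nu^2.
$$
It follows that
$$
\mathbb E\|U_s-U_n\|^2\le n\,\mathbb E\,\mathcal E(U_n)+\nu^2\sum_{i\le s}\eta_i^2\le3Kn^{1-a}.
$$
Apply Minkowski's inequality over dyadic blocks, starting from $\|U_1\|\le1$. This yields $\mathbb E\|U_t\|^2\le C_aKt^{1-a}$. By Jensen's inequality,
$$
\mathbb E\,\mathcal E(U_t)\ge\mathcal E(\mathbb EU_t)\ge\mathcal A(C_aKt^{1-a}).
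$$

For an infinite run with $a>0$, this implies $\mathcal A(N)=O(N^{-a/(1-a)})$. Lemma 1 then gives $\beta_*\ge a$. ∎

## Appendix D. Proof of Theorem 8

Translate so that $x_0=0$. We have $\mu(x)=(1,T(x))/\sqrt2$, and its two limits at $0$ are orthonormal. Lemma 5 with $q=1$ gives the lower bound.

For the upper bound, put $\lambda=0$, $h=t^{-3/4}\log^5t$ and $k=\lfloor t^{1/4}/\log^2t\rfloor$. Use the following schedule.

| Steps | Step-size | Budget |
|---|---|---|
| First $\lfloor t/4\rfloor$ | $t^{-3}$ | $(1-h)t^{-3}$ |
| Next $k$ | $t^{-3}$ | $0$ |
| Remaining | $(\log t)^{-3}$ | $\infty$ |

By (6), $\|U_s\|\le1/t$ during the first two phases.

**(Step 1) The first phase brackets the jump.** Condition (3) and the piecewise Lipschitz property give
$$
1-C|x|\le\|\mu(x)\|\le1-c|x|.
$$
Since $S\le\|\mu(x)\|+1/t$, only samples with $|x|\le C_1h$ can be admitted, for some constant $C_1$. Choose $c_1>0$ so that $\|\mu(x)\|\ge1-h/2$ on $[-c_1h,c_1h]$. Every sample in this interval passes the test while the dictionary is empty.

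Suppose that one input has been stored. Any other input on the same side with $|x|\le C_1h$ has $S^2=O(h)$ and is rejected. For an input on the opposite side with $|x|\le c_1h$,
$$
S^2\ge\|(I-Q)\mu(x)\|^2=\|\mu(x)\|^2-O(h^2)>(1-h)^2,
$$
so it is admitted.

Once both sides are represented, $Q=I$ and $S^2=O(h)$ for $|x|\le C_1h$. No further admission occurs in this phase.

The first stored input has law $\rho_X$ conditioned on a set containing $[-c_1h,c_1h]$. Also, $th\to\infty$. Hence, with probability tending to one, the phase stores exactly two inputs $-v<0<u$, and
$$
h/\sqrt{\log t}\le u+v\le2C_1h.
$$

**(Step 2) The second phase supplies a mesh.** Here $\|r_s\|\ge1/\sqrt2-1/t>0$, and the Laplace kernel is strictly positive definite. Thus all $k$ samples are admitted almost surely. By union bounds, the following hold with probability tending to one:

- Every subinterval of length $\log^2t/k$ contains one of them.
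- Their pairwise distances are at least $1/(k^2\log t)$.
- None is within $2/(k\log t)$ of zero.

Order all stored inputs as $z_1<\cdots<z_{k+2}$, and put $\Delta_i=z_{i+1}-z_i$. For large $t$, the interval $[-v,u]$ is one cell of this mesh. Its two neighbours have length at least $1/(k\log t)$.

**(Step 3) Approximation and conditioning.** Let $F$ be the interpolant of $\mu$ in the dictionary span. On each cell, $F''=F$ and $\|F\|\le1$. On a cell not containing the jump, $(\mu-F)''$ is therefore bounded, so $\|\mu-F\|\le C\Delta_i^2$.

On the two boundary pieces, the pointwise error is $O(\log^2t/k)$. On $[-v,u]$, it is at most $2$. Thus
$$
\|\mu-F\|_\rho^2\le C(\log^2t/k)^3+Ch=\widetilde O(t^{-3/4}). \tag{11}
$$

For a scalar function $f$ in the span, write $f_i=f(z_i)$. Cholesky factorization of the Gram matrix gives
$$
\|f\|_{\mathcal H_X}^2=f_1^2+\sum_i\frac{(f_{i+1}-e^{-\Delta_i}f_i)^2}{1-e^{-2\Delta_i}}\le C\sum_i\frac{f_i^2+f_{i+1}^2}{\Delta_i}.
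$$
On each cell, $f$ is the hyperbolic-sine interpolant of its endpoint values. After rescaling to $[0,1]$, the two interpolation weights are uniformly linearly independent for $0<\Delta_i\le2$. Hence
$$
\|f\|_\rho^2\ge c\sum_i\Delta_i(f_i^2+f_{i+1}^2).
$$

Compare these sums cell by cell, charging the two values in the central cell to its neighbours. We obtain $\|f\|_\rho^2\ge\sigma\|f\|_{\mathcal H_X}^2$ with
$$
\sigma\ge c\min\Big\{\frac1{k^4\log^2t},\ \frac{u+v}{k\log t}\Big\}\ge\frac{c\log^5t}{t}.
$$

**(Step 4) The final phase.** The dictionary is now fixed, $Q=I$, and at least $t/2$ steps remain. Lemma 3(a) and (11) bound the conditional expected error by
$$
\widetilde O(t^{-3/4})+Ce^{-c\log^2t}.
$$
Markov's inequality, at the cost of one more logarithm, proves the stated rate. The dictionary has $k+2\le t^{1/4}$ elements for large $t$. ∎
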